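# Logarithmic or linear regret in the Avellaneda–Stoikov market making model with exponential utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of learning the fill intensities online for a market maker with exponential utility, the criterion of the original Avellaneda–Stoikov model. Regret is measured in the certainty equivalent of the total profit. Maximum-likelihood quoting, which has polylogarithmic regret in expectation, has linear regret for every risk aversion $\xi>0$. Whether any strategy does better near a given market is decided by the matrix $I-\xi H$, where $I$ is a Fisher information and $H$ is the curvature of the loss. If this matrix has a negative eigenvalue, the minimax regret is linear. If it is positive definite, the optimal regret is $\frac12\operatorname{tr}\big(H(I-\xi H)^{-1}\big)\ln T+O(\ln\ln T)$, and an optimistically biased algorithm attains it. We compute the threshold explicitly. For a market maker who sees only her own fills it is $\xi=e\sigma^2\kappa^3/(8\lambda)$ to leading order, so she can learn only if the asset is volatile enough.

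**Keywords.** Regret, Adaptive control, Risk-sensitive control, Market making, Phase transition.

## 1. Introduction

A market maker earns the spread between her quotes and bears the risk of the inventory that her trades leave behind. In the model of Avellaneda and Stoikov [1], a quote at depth $\delta$ is filled at rate $\lambda e^{-\kappa\delta}$. Cao, Šiška, Szpruch and Treetanthiploet [3] asked what it costs to learn $\kappa$ while trading. They showed that quoting with a maximum-likelihood estimate has regret $O(\ln^2T)$ and needs no exploration.

Their criterion is expected profit less a running inventory penalty, whereas Avellaneda and Stoikov maximise exponential utility. With known parameters, the two criteria lead to the same equations up to a change of constants [9]; see also [7]. We show that they behave very differently once a parameter has to be learned, and we find the optimal regret under exponential utility. Section 2 states the results and Section 3 makes them explicit. The proofs are in Appendix A.

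### Ergodic formulation with exponential utility

The mid-price follows $dS_t=\sigma\,dW_t$. Let $N^+$ and $N^-$ count the fills of the ask and the bid, posted at depths $\delta^\pm_t$. The inventory is $Q=N^--N^+$, and the marked-to-market profit is

$$Y_T=\int_0^T\delta_t^+\,dN_t^++\int_0^T\delta_t^-\,dN_t^-+\sigma\int_0^TQ_t\,dW_t-\phi_0\int_0^TQ_t^2\,dt. \tag{1}$$

The market maker maximises the certainty equivalent $-\xi^{-1}\ln\mathbb E\,e^{-\xi Y_T}$. The case $\phi_0=0$ is the criterion of [1], and the limit $\xi\to0$ is that of [3].

### Online learning and regret

Let $\theta$ be the unknown parameter, and let $\gamma(\theta)$ be the best growth rate of the certainty equivalent when $\theta$ is known. The regret of a strategy is

$$\mathcal R(T;\theta)=\gamma(\theta)T+\frac1\xi\ln\mathbb E_\theta\,e^{-\xi Y_T}. \tag{2}$$

Up to a bounded term, this is the amount of cash that the market maker would pay to replace her strategy by the informed optimum.

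The expectation in (2) is dominated by unlucky histories of exponentially small probability. On them, fills arrive at only a fraction $\kappa/(\kappa+\xi)$ of their true rate, and the likelihood points to the wrong market. A learner must quote well on the unlucky histories of all markets at once. This requires that these histories separate faster than her mistakes accumulate. The matrices $I$ and $\xi H$ measure the two speeds.

### Existing literature

The closest work is [3]. Recent results on online market making, such as [14, 16], measure regret in revenue. Exact logarithmic constants for risk-neutral adaptive control go back to Lai and Robbins [13].

Regret bounds under exponential utility are known in episodic problems [6], including logarithmic bounds for linear systems [18]. There the certainty equivalent is taken within each episode and the gaps are added up, so the risk of learning wrongly is not itself priced by the utility. Duncan, Pasik-Duncan and Stettner [5] construct almost optimal adaptive procedures for a long-run risk-sensitive cost. Merhav [15] studies universal strategies and phase transitions for exponential moments in coding and estimation.

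We borrow several ideas. The correction of an information matrix by risk aversion times a cost matrix, and the resulting breakdown, appear in Whittle's risk-sensitive filter [17]. Biasing the likelihood towards profitable parameters is due to Kumar and Becker [12], whose bias is $o(t)$, whereas ours is linear in $t$. The potential argument is that of exponential weights [4]. The logarithmic lower bound adapts the integration by parts behind the van Trees inequality [8].

### Our contributions

First, we prove that maximum-likelihood quoting has linear regret for every $\xi>0$ (Theorem 6).

Second, we prove a dichotomy between logarithmic and linear minimax regret, with the exact constant in the logarithmic phase (Theorem 5). One algorithm attains this constant without knowing the horizon (Theorem 7). For small $\xi$ it works on any compact convex parameter set, with all four of $\lambda^\pm,\kappa^\pm$ unknown and only fills observed. Unequal $\kappa^\pm$ were singled out as a difficulty in [3, Remark 16]. To our knowledge, these are the first sharp logarithmic bounds in adaptive control with the exponential utility of the whole reward.

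Third, we compute the threshold in closed form (Theorem 13 and Corollary 14).

## 2. Main results

### 2.1. The ergodic market making model

The inventory starts at $0$ and takes values in $\Omega^Q=\{-\bar q,\dots,\bar q\}$, where $\bar q\ge1$. The ask is closed at $-\bar q$ and the bid is closed at $\bar q$. The depths $\delta=(\delta^+,\delta^-)$ lie in $D^2$, where $D$ is a compact interval. Sums over $\pm$ and norms of depths involve only the open sides. We take $\phi_0\ge0$ and assume that $\phi:=\phi_0+\xi\sigma^2/2>0$.

The parameter set $\Theta\subset\mathbb R^d$ is compact and convex with non-empty interior. The map $\theta\mapsto(\lambda^+,\lambda^-,\kappa^+,\kappa^-)\in(0,\infty)^4$ is smooth near $\Theta$ and bi-Lipschitz on $\Theta$.

An observed event of type $i$ occurs at rate $\Lambda^i_\theta(q,\delta)$, changes the inventory by $j_i$ and earns $r^i$.

- *Fills*, $i=\pm$, are always observed. On an open side, $\Lambda_\theta^\pm=\lambda^\pm e^{-\kappa^\pm\delta^\pm}$, $j_\pm=\mp1$ and $r^\pm=\delta^\pm$.
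- *Misses*, that is, market orders which do not fill the quote, may also be observed. In that case we require $D\subset(0,\infty)$. Their rate is $\lambda^\pm(1-e^{-\kappa^\pm\delta^\pm})$ on an open side and $\lambda^\pm$ on a closed side, and $j_i=r^i=0$.

Sums over $i$ run over the observed events that are possible in the current state. Two examples, both with $\lambda^\pm=\lambda$ and $\kappa^\pm=\kappa$, will recur.

- **Model O.** Misses are observed, $\lambda$ is known and $\theta=\kappa$. This is the observation scheme of [3].
- **Model F.** Only fills are observed, and $\theta=(\ln\lambda,\kappa)$.

Under a reference law $\mathbb P^\circ$, each possible event occurs at rate one and $W$ is an independent Brownian motion. Let $N^i$ count the events of type $i$. A *strategy* is a $D^2$-valued process that is predictable for the filtration generated by $W$, the $N^i$ and an independent random seed. The law $\mathbb P_\theta$ has density $L_t(\theta)$ with respect to $\mathbb P^\circ$, where

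$$\ln L_t(\theta)=\sum_i\int_0^t\ln\Lambda^i_\theta\,dN^i_s-\int_0^t\sum_i(\Lambda^i_\theta-1)\,ds. \tag{3}$$

Integrands are always evaluated at $(Q_{s-},\delta_s)$. The constants $c,C>0$ may change from line to line, and never depend on $T$ or on the strategy.

#### The ergodic HJB equation

We need the Hamilton–Jacobi–Bellman (HJB) equation for every probability measure $p$ on $\Theta$. Write $p[f]=\int f\,dp$. Let $m(p)$ be the mean of $p$, let $\Sigma(p)$ be its covariance matrix, and put $V(p)=\operatorname{tr}\Sigma(p)$. Let $\mathsf d$ be the 1-Wasserstein distance and $\mathbf e_\theta$ the point mass at $\theta$.

With $\Delta_iv(q)=v(q+j_i)-v(q)$, define

$$h_p(q,\delta,v)=-\phi q^2+\frac1\xi\sum_i\Big(p[\Lambda^i]-\exp\big(p[\ln\Lambda^i]-\xi r^i-\xi\Delta_iv(q)\big)\Big). \tag{4}$$

**Lemma 1.** *For every $p$ there is a unique pair $(\hat\gamma(p),v_p)$ with $v_p(0)=0$ and*

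$$\hat\gamma(p)=\max_{\delta\in D^2}h_p(q,\delta,v_p),\qquad q\in\Omega^Q. \tag{5}$$

*This pair is bounded, and Lipschitz in $p$ for the distance $\mathsf d$.*

Let $\psi_p(q)$ be the maximiser in (5), taking the smallest depth on each side in case of ties. For $p=\mathbf e_\theta$ we write $h_\theta,\gamma(\theta),v_\theta,\psi_\theta$. In this case (5) is the usual ergodic HJB equation, and the maximiser over $\mathbb R^2$ is

$$\delta^*(\kappa^\pm)-\Delta_\pm v_\theta(q),\qquad\text{where }\delta^*(\kappa)=\xi^{-1}\ln(1+\xi/\kappa). \tag{6}$$

**Assumption 2.** For all $\theta\in\Theta$, the depths (6) lie in the interior of $D$.

This assumption is in force throughout, so $\psi^\pm_\theta(q)$ equals (6). In Model F it holds whenever $D$ is large enough. In Model O it also requires the optimal depths to be positive. By the formulae of Section 3, they are positive if $\xi\le\kappa$ and $\phi$ is small.

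Define the *unlucky rates* and the *performance gap* by

$$\mu^i_\theta(q,\delta)=\Lambda^i_\theta(q,\delta)\,e^{-\xi(r^i+\Delta_iv_\theta(q))},\qquad a_\theta(q,\delta)=\gamma(\theta)-h_\theta(q,\delta,v_\theta)\ge0. \tag{7}$$

We abbreviate $\mu_\theta^i(q)=\mu^i_\theta(q,\psi_\theta(q))$. Substituting (6) gives

$$\mu^\pm_\theta(q)=\frac{\kappa^\pm}{\kappa^\pm+\xi}\,\Lambda_\theta^\pm(q,\psi_\theta(q)),\qquad \gamma(\theta)+\phi q^2=\sum_\pm\frac{\mu_\theta^\pm(q)}{\kappa^\pm}. \tag{8}$$

Let $\mathcal L_\theta$ be the generator of the birth–death chain with rates $\mu^\pm_\theta(q)$, and let $\pi_\theta$ be its invariant law.

**Lemma 3.** *The maps $\theta\mapsto\gamma(\theta),v_\theta,\psi_\theta$ are smooth, and*

$$a_\theta(q,\delta)=\tfrac12\sum_\pm w^\pm_\theta(q,\delta)\,\big(\delta^\pm-\psi^\pm_\theta(q)\big)^2, \tag{9}$$

*where $w^\pm$ is smooth, positive and equal to $(\kappa^\pm+\xi)\mu^\pm_\theta(q)$ at $\delta=\psi_\theta(q)$. Moreover, $|\psi_p-\psi_{m(p)}|\le CV(p)$ for all $p$. Finally, there is $\epsilon_0>0$ such that*

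$$\hat\gamma(p)-h_p(q,\psi_{p'}(q),v_p)\le\begin{cases}C\,\mathsf d(p,p')&\text{for all }p,p',\\ C\,\mathsf d(p,p')^2&\text{if }V(p)\le\epsilon_0.\end{cases} \tag{10}$$

### 2.2. Learning and regret

**Definition 4.** Let $g^i(q)$ be the value of $\nabla_\theta\ln\mu^i_\theta(q,\delta)$ at $\delta=\psi_\theta(q)$. Put

$$I_q=\sum_i\mu^i_\theta(q)\,g^i(q)g^i(q)^\top,\qquad H_q=\sum_\pm(\kappa^\pm+\xi)\mu_\theta^\pm(q)\,\nabla\psi^\pm_\theta(q)\nabla\psi^\pm_\theta(q)^\top. \tag{11}$$

Let $I$ and $H$ be the averages of $I_q$ and $H_q$ under $\pi_\theta$, and set

$$M(\theta)=I-\xi H,\qquad\Gamma(\theta)=\tfrac12\operatorname{tr}(HM^{-1}). \tag{12}$$

The minimax regret on $B\subset\Theta$ is $\mathcal R^*(T;B)=\inf\sup_{\theta\in B}\mathcal R(T;\theta)$, where the infimum is over all strategies.

**Theorem 5 (The threshold and the optimal regret).** *Let $\theta_0$ be an interior point of $\Theta$. For every sufficiently small closed ball $B$ of positive radius centred at $\theta_0$, the following hold as $T\to\infty$.*

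1. *If $M(\theta_0)$ is positive definite, then $\mathcal R^*(T;B)=\big(\max_B\Gamma\big)\ln T+O(\ln\ln T)$.*
2. *If $M(\theta_0)$ has a negative eigenvalue, then $cT\le\mathcal R^*(T;B)\le CT$.*

#### The failure of maximum likelihood

A *maximum-likelihood strategy* quotes $\psi_{\hat\theta_t}(Q_{t-})$, where $\hat\theta_t\in\Theta$ is predictable and maximises $\ln L_{t-}$ up to a deterministic error $o(t)$. This covers the regularised and truncated estimator of [3], combined with the quotes that are optimal for exponential utility.

**Theorem 6.**

1. *In Models O and F, every maximum-likelihood strategy satisfies $\liminf_{T\to\infty}\mathcal R(T;\theta)/T>0$ at every interior point $\theta$.*
2. *In Model F, let $\theta'=(\ln\lambda,\kappa)$ and $\theta=(\ln\lambda+\ln(1+\xi/\kappa),\kappa)$ belong to $\Theta$. Then $\psi_\theta\ne\psi_{\theta'}$, and every strategy that does not use the mid-price satisfies*
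$$\mathbb E_{\theta'}\int_0^T|\delta_t-\psi_\theta(Q_t)|^2\,dt\le C\,\mathcal R(T;\theta)+C.$$

By part 2, a successful learner who relies on order flow must behave for ever as if the arrival rate were $1+\xi/\kappa$ times its true value.

#### The learning algorithm

**Algorithm 1.** Fix $\eta\in(0,1]$. Maintain the biased log-likelihood and the probability measure on $\Theta$ given by

$$F_t(\theta)=\ln L_t(\theta)+\xi\,t\,\gamma(\theta),\qquad p_t(d\theta)\propto e^{\eta F_t(\theta)}\,d\theta. \tag{13}$$

At time $t>0$, quote $\delta_t=\psi_{p_{\tau(t)}}(Q_{t-})$, where $\tau(t)$ is the last integer time or event time strictly before $t$.

We analyse the algorithm under the following condition on $\Theta$:

$$\text{there is }c_0>0\text{ such that }\ \hat\gamma(p)\ge p[\gamma]+c_0V(p)\ \text{ for all }p\text{ on }\Theta. \tag{S}$$

#### Regret upper and lower bounds

**Theorem 7.** *Assume (S). Then $M$ is positive definite on $\Theta$. For all sufficiently small $\eta$, Algorithm 1 satisfies $\sup_\Theta\mathcal R(T;\cdot)\le C\ln(2+T)$ for all $T$. Moreover, for large $T$,*

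$$\mathcal R(T;\theta)\le\Gamma(\theta)\ln T+C\ln\ln T,$$

*uniformly on compact subsets of the interior of $\Theta$.*

The next result verifies (S). Its last part shows that (S) is the strict form of a condition that is necessary for sublinear minimax regret.

**Proposition 8.**

1. *Fix all the model data except $\xi$. There is $\xi_0>0$ such that (S) holds on all of $\Theta$ whenever $\xi\le\xi_0$ and Assumption 2 holds.*
2. *As $\epsilon\to0$, uniformly over $p$ supported within distance $\epsilon$ of $\theta_0$,*
$$\xi\big(\hat\gamma(p)-p[\gamma]\big)=\tfrac12\operatorname{tr}\big(M(\theta_0)\Sigma(p)\big)+o(V(p)). \tag{14}$$
3. *For every strategy and every $p$, we have $p[\mathcal R(T;\cdot)]\ge\big(p[\gamma]-\hat\gamma(p)\big)T-C$.*

**Theorem 9.** *Let $\theta_0$ be an interior point at which $M$ is positive definite. For large $T$, every strategy satisfies*

$$\sup_{|\theta-\theta_0|\le1/\ln T}\mathcal R(T;\theta)\ge\Gamma(\theta_0)\ln T-C\ln\ln T.$$

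*The bound is uniform on compact sets of such points $\theta_0$.*

The proofs rest on three preliminary steps.

#### Step 1: Analysis of the performance gap

Let $\mathbb Q^\circ$ be obtained from $\mathbb P^\circ$ by giving $W$ the drift $-\xi\sigma Q_t$, and let $\mathbb E^\circ$ be its expectation. Let $\mathbb Q_\theta$ be obtained from $\mathbb Q^\circ$ by changing the event rates to $\mu^i_\theta(Q_{t-},\delta_t)$. Put

$$Y'_t=\sum_i\int_0^tr^i\,dN^i_s-\phi\int_0^tQ_s^2\,ds,\qquad A_t(\theta)=\int_0^ta_\theta\,ds,$$

$$K_t(\theta)=\sum_i\int_0^t\ln\mu^i_\theta\,dN^i_s-\int_0^t\sum_i(\mu^i_\theta-1)\,ds+\xi A_t(\theta). \tag{15}$$

**Lemma 10.** *For every strategy, $K_t(\theta)=F_t(\theta)-\xi Y'_t-\xi v_\theta(Q_t)$. Moreover, with $\asymp$ denoting equality up to bounded factors,*

$$e^{\xi\mathcal R(T;\theta)}=\mathbb E^\circ e^{F_T(\theta)-\xi Y_T'}\asymp\mathbb E^\circ e^{K_T(\theta)}=\mathbb E^{\mathbb Q_\theta}e^{\xi A_T(\theta)}. \tag{16}$$

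In particular, $-C\le\mathcal R\le C(1+T)$ for all strategies, and the feedback $\psi_\theta$ has bounded regret. So $\gamma(\theta)$ is indeed the optimal growth rate.

#### Step 2: Exponential moments

The following bounds control the rare histories on which the data are misleading. The margin $c_1$ will allow us to discard those histories.

**Proposition 11.** *Assume (S) and let $\eta$ be small. There is $c_1>0$ such that Algorithm 1 satisfies, for all $T$ and all $\theta\in\Theta$,*

$$\mathbb E^\circ e^{\max_\Theta K_T}\le(2+T)^C,\qquad\mathbb E^{\mathbb Q_\theta}e^{(\xi+c_1)A_T(\theta)}\le(2+T)^C. \tag{17}$$

#### Step 3: Concentration inequality

Fix $\theta$, a strategy, and a law $\mathbb Q$ under which the events have rates $\rho^i_t\le C$. Let $\mathcal M_t$ be the sum, over $i$ and $q$, of the absolute values of the martingales

$$\int_0^t\mathbf 1_{\{Q_{s-}=q\}}(dN^i_s-\rho^i_s\,ds),\qquad\int_0^t|\delta_s-\psi_\theta(Q_{s-})|\,(dN_s^i-\rho_s^i\,ds).$$

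Define

$$\mathcal E_t=1+\mathcal M_t+\int_0^t\Big(|\delta_s-\psi_\theta(Q_s)|+\sum_i|\rho^i_s-\mu^i_\theta(Q_s)|\Big)ds,$$

$$k_\theta(\vartheta)=\sum_q\pi_\theta(q)\Big(\sum_i\big(\mu^i_\theta\ln\mu^i_\vartheta-\mu^i_\vartheta+1\big)+\xi a_\vartheta\Big)(q,\psi_\theta(q)).$$

Differentiating in $\vartheta$ and using (9) gives

$$\nabla k_\theta(\theta)=0,\qquad\nabla^2k_\theta(\theta)=-M(\theta). \tag{18}$$

**Lemma 12.** *Let the functions $f(q,\delta)$ and $f^i(q,\delta)$ be bounded by one and 1-Lipschitz in $\delta$. Then, pathwise,*

$$\Big|\int_0^tf\,ds+\sum_i\int_0^tf^i\,dN^i_s-t\sum_q\pi_\theta(q)\Big(f+\sum_i\mu^i_\theta f^i\Big)(q,\psi_\theta(q))\Big|\le C\mathcal E_t.$$

*In particular, $\|K_t-t\,k_\theta\|_{C^2(\Theta)}\le C\mathcal E_t$. Moreover, for $\ell\ge1$,*

$$\mathbb Q\big(\mathcal M_t\ge\ell\sqrt{t+\ell^2}\ \text{ for some }t\le T\big)\le C(1+T)e^{-c\ell^2}. \tag{19}$$

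#### Step 4: Proof of Theorem 5

Suppose that $M(\theta_0)$ is positive definite. By (14), condition (S) holds on the concentric ball of twice the radius of $B$. Theorem 7, applied on that ball, gives the upper bound.

For the lower bound, take a ball of radius $1/\ln T$ that lies in $B$ and contains a maximiser of $\Gamma$ on $B$. Apply Theorem 9 at its centre. Since $\Gamma$ is Lipschitz, moving from the maximiser to the centre costs only $O(1)$.

Now suppose that $u^\top M(\theta_0)u<0$ for some vector $u$. Let $p$ be uniform on the two points $\theta_0\pm\epsilon u\in B$. For small $\epsilon$, (14) gives $\hat\gamma(p)<p[\gamma]$, and Proposition 8(3) gives the linear lower bound. The linear upper bound follows from Lemma 10. ∎

## 3. The dependence of the regret on model parameters

In Models O and F, the HJB equation is linearised by the substitution of Guéant, Lehalle and Fernandez-Tapia [10]. Put

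$$x=\xi/\kappa,\qquad\nu=\lambda(1+x)^{-1-1/x},\qquad\alpha=\kappa\phi/\nu.$$

Let $\omega$ be the positive unit eigenvector in

$$\omega_{q-1}+\omega_{q+1}-\alpha q^2\omega_q=\beta\,\omega_q\quad(q\in\Omega^Q),\qquad\omega_{\pm(\bar q+1)}=0. \tag{20}$$

Then $v_\theta(q)=\kappa^{-1}\ln(\omega_q/\omega_0)$ and $\gamma=\nu\beta/\kappa$ solve (8). For $-\bar q<q\le\bar q$, set $z_q=\ln(\omega_{q-1}/\omega_q)$. The optimal quotes are

$$\psi^-_\theta(q-1)=\delta^*(\kappa)+z_q/\kappa,\qquad\psi^+_\theta(q)=\delta^*(\kappa)-z_q/\kappa. \tag{21}$$

A dot denotes the derivative $\alpha\,d/d\alpha$. Let $\langle\cdot\rangle$ be the average over $q$ with weights proportional to $\omega_{q-1}\omega_q$, and put $\mathcal N=2\nu\sum_q\omega_{q-1}\omega_q$. Neither the signature of $M$ nor the value of $\Gamma$ depends on the choice of coordinates.

**Theorem 13.** *We have $\langle\dot z^2\rangle<1$. In Model F, in the coordinates $(\ln\kappa,\ln\alpha)$,*

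$$M=\mathcal N\begin{pmatrix}(1+x)\langle z^2\rangle-\dfrac{x}{1+x}&0\\0&1-x\langle\dot z^2\rangle\end{pmatrix}. \tag{22}$$

*When both diagonal entries are positive,*

$$\Gamma=\frac1{2\kappa}\left(\frac{1+(1+x)^2\langle z^2\rangle}{(1+x)^2\langle z^2\rangle-x}+\frac{(1+x)\langle\dot z^2\rangle}{1-x\langle\dot z^2\rangle}\right).$$

*In Model O, we have $M>0$ whenever Assumption 2 holds.*

The quantity $\langle z^2\rangle/\kappa^2$ is the long-run variance of the depths at which an informed market maker trades. So in Model F with $\xi\le\kappa$, the local minimax regret is logarithmic if

$$\operatorname{Var}(\text{executed depth})>\frac{\xi}{\kappa(\kappa+\xi)^2},$$

and linear if the reverse strict inequality holds. Inventory management disperses the quotes, and this dispersion must exceed a level set by the risk aversion. In Model O the threshold is absent, although maximum likelihood still fails.

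**Corollary 14.** *Consider a sequence of instances of Model F with $\phi_0=0$, along which*

$$\frac\xi\kappa\to0,\qquad\bar q^{\,2}\,\frac\xi\kappa\to\infty,\qquad\frac{8\lambda\xi}{e\,\sigma^2\kappa^3}\to\varrho\in(0,\infty).$$

*If $\varrho<1$, then case 1 of Theorem 5 eventually applies, and $\xi\Gamma\to\dfrac{\sqrt\varrho}{2(1-\sqrt\varrho)}$. If $\varrho>1$, then case 2 eventually applies.*

As an illustration, the simulations in [1] use $\sigma=2$, $\kappa=1.5$ and $\lambda=140$. The leading-order threshold is then $\xi\approx0.033$, which lies between the risk aversions $0.01$ and $0.1$ considered there.

## 4. Conclusion

Under exponential utility, the self-exploration of the Avellaneda–Stoikov model is no longer enough by itself. The information must exceed risk aversion times curvature, and the learner must be optimistic at a linear rate. When both hold, the regret is logarithmic, with a constant that diverges at the threshold.

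We have not treated the critical case, in which $M$ is positive semidefinite and singular. On large parameter sets we have verified (S) only for small $\xi$, and we do not know whether it always holds in Model O.

## Appendix A. Proofs

We use two elementary facts.

**(E)** Suppose that $N^i$ has bounded rate $\rho^i$ and that $dZ=b\,dt+\sum_iu^i\,dN^i$, with predictable, locally bounded coefficients. Put $\mathcal DZ=b+\sum_i\rho^i(e^{u^i}-1)$. By Itô's formula, $\exp\big(Z_t-Z_0-\int_0^t\mathcal DZ\,ds\big)$ is a positive local martingale, and hence a supermartingale. It is a martingale if the $u^i$ are bounded.

**(R)** Let $f$ be $C$-Lipschitz on $\Theta$, let $0<\eta\le1$, and let $p'\propto e^{\eta f}p$. Then

$$V(p')\asymp V(p),\qquad\mathsf d(p,p')\le C\eta V(p),\qquad0\le\eta^{-1}\ln p[e^{\eta f}]-p[f]\le C\eta V(p).$$

Indeed, for $0\le u\le\eta$ the measures $p^{(u)}\propto e^{uf}p$ have densities with respect to $p$ that are bounded above and below, and $\frac d{du}p^{(u)}[g]=\operatorname{Cov}_{p^{(u)}}(f,g)$.

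### A.1. Proof of Lemma 1

The existence argument is that of Howard and Matheson [11]. For a feedback $\psi:\Omega^Q\to D^2$, define a matrix by

$$(\boldsymbol A^\psi w)(q)=\Big(\xi\phi q^2-\sum_ip[\Lambda^i]\Big)w(q)+\sum_ie^{p[\ln\Lambda^i]-\xi r^i}\,w(q+j_i),$$

with coefficients evaluated at $\delta=\psi(q)$. For $w=e^{-\xi v}$, this equals $-\xi w(q)h_p(q,\psi(q),v)$. The matrix is tridiagonal with bounded entries, and the entries adjacent to the diagonal are at least $c$.

By compactness, some $\psi$ minimises the Perron eigenvalue. Write this eigenvalue as $-\xi\hat\gamma$ and its eigenvector as $w=e^{-\xi v}$, with $v(0)=0$. If (5) failed, another feedback $\psi'$ would give $\boldsymbol A^{\psi'}w\le-\xi\hat\gamma w$, strictly in some coordinate. Pairing with the left Perron vector of $\boldsymbol A^{\psi'}$ would contradict minimality.

Conversely, every solution of (5) gives a Perron pair of some $\boldsymbol A^\psi$. Hence $w(q\pm1)\le Cw(q)$, and all solutions are bounded.

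Now let $(\hat\gamma,v)$ and $(\hat\gamma',v')$ solve (5) for $p$ and $p'$. Let $\varepsilon$ bound $|h_p-h_{p'}|$ on the bounded set of solutions, and put $u=v'-v$. Insert the maximiser for $(p,v)$ into the equation for $p'$. The mean value theorem gives

$$\hat\gamma'\ge\hat\gamma+\sum_\pm b^\pm(q)\,\Delta_\pm u(q)-\varepsilon,\qquad c\le b^\pm\le C.$$

At a minimum of $u$ this yields $\hat\gamma'\ge\hat\gamma-\varepsilon$. By symmetry, $|\hat\gamma'-\hat\gamma|\le\varepsilon$. It follows that $\tilde u=u-\min u$ satisfies $\tilde u(q\pm1)\le C(\varepsilon+\tilde u(q))$. Starting from a zero of $\tilde u$, we obtain

$$|\hat\gamma'-\hat\gamma|+|v'-v|\le C\varepsilon. \tag{23}$$

We may take $\varepsilon=C\,\mathsf d(p,p')$, which proves uniqueness and the Lipschitz bound. ∎

### A.2. Proof of Lemma 3

By (6), the second equation in (8) is a smooth system for $(\gamma,v)$. Its linearisation is $(b,u)\mapsto\mathcal L_\theta u-b$, which is invertible on $\{u(0)=0\}$. The implicit function theorem gives smoothness.

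As a function of its own depth, each side's term in $h_\theta$ has a unique critical point. This point is the global maximum, and the second derivative there is $-(\kappa^\pm+\xi)\mu^\pm_\theta(q)$. Taylor's formula gives (9).

Put $f_p=h_p(q,\cdot,v_p)$. Lemma 1 gives $\|f_p-f_{p'}\|_{C^2}\le C\,\mathsf d(p,p')$. Expanding the coefficients of (4) around $m(p)$ and using (23) gives $\|f_p-f_{m(p)}\|_{C^2}\le CV(p)$. The functions $f_\theta$ form a compact family, each with a unique, interior and non-degenerate maximum. Therefore, if $V(p)\le\epsilon_0$ with $\epsilon_0$ small, then $f_p(\psi_p)-f_p(\delta)\ge c|\delta-\psi_p|^2$ on $D^2$. For such $p$ and any $p'$,

$$c|\psi_p-\psi_{p'}|^2\le f_p(\psi_p)-f_p(\psi_{p'})\le\|f_p-f_{p'}\|_{C^1}\,|\psi_p-\psi_{p'}|.$$

This proves the second case of (10). The right-hand inequality holds for all $p$ and proves the first case. Applying the display to the pair $(\mathbf e_{m(p)},p)$ gives $|\psi_p-\psi_{m(p)}|\le CV(p)$. ∎

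### A.3. Proof of Lemma 10

Both sides of the first identity vanish at time $0$ and jump by $\ln\mu^i_\theta$ at an event of type $i$. Their drifts agree because

$$\xi a_\theta=\xi\gamma(\theta)+\xi\phi q^2-\sum_i(\Lambda^i_\theta-\mu^i_\theta). \tag{24}$$

By Girsanov's theorem, $d\mathbb Q^\circ/d\mathbb P^\circ=e^{-\xi(Y_T-Y'_T)}$ and $d\mathbb Q_\theta/d\mathbb Q^\circ=e^{K_T(\theta)-\xi A_T(\theta)}$. Since $v_\theta$ is bounded, (16) follows. ∎

### A.4. Proof of Proposition 8

Define the Jensen gap $J_p(q,\delta)=\sum_i\big(p[\mu^i]-e^{p[\ln\mu^i]}\big)\ge0$. For a feedback $\psi$, let $\tilde{\mathcal L}$ be the generator with rates $e^{p[\ln\mu^\pm(q,\psi(q))]}$, and let $\tilde\pi$ be its invariant law. Put $w=e^{-\xi(v_p-p[v])}$. By (4) and (24),

$$\xi h_p(q,\psi(q),v_p)-\xi p[\gamma]=\big(J_p-\xi p[a]\big)(q,\psi(q))-\frac{\tilde{\mathcal L}w(q)}{w(q)}.$$

Average this identity with the probability weights $\varpi\propto\tilde\pi w$. The last term disappears, and (5) gives

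$$\xi\big(\hat\gamma(p)-p[\gamma]\big)\ge\sum_q\varpi(q)\,\big(J_p-\xi p[a]\big)(q,\psi(q)),\quad\text{with equality if }\psi=\psi_p. \tag{25}$$

If $\psi=\psi_p$ and $p\to\mathbf e_\theta$, then $\varpi\to\pi_\theta$ by Lemmas 1 and 3.

*Part 1.* Here all constants are uniform in $\xi\le1$. By (6) and Assumption 2, $v_\theta$ is uniformly bounded. For point masses, $\xi$ enters the sum in (4) only through $(1-e^{-\xi u})/\xi$ with $u$ bounded. Hence the proof of (23) shows that $v_\theta$ and $\psi_\theta$ are uniformly Lipschitz in $\theta$. For the same reason, $a_\theta\le C|\delta-\psi_\theta|^2$. The bound $w(q\pm1)\le Cw(q)$ in A.1 is also uniform, so $\xi v_p$ is bounded and $\varpi\ge c$.

Take $\psi=\psi_m$ with $m=m(p)$. Then $p[a]\le CV(p)$. Subtracting (8) at $q=0$ from (8) at $q=\bar q$ gives

$$\mu^+_m(\bar q)-\mu^+_m(0)\ge\kappa^+\mu_m^-(0)/\kappa^-\ge c.$$

Hence $\psi^+_m(0)-\psi^+_m(\bar q)\ge c$, and similarly $\psi^-_m(0)-\psi^-_m(-\bar q)\ge c$. Fill rates at two separated depths determine $\lambda^\pm$ and $\kappa^\pm$, so the map $\theta\mapsto\big(\ln\Lambda^\pm_\theta(q,\psi(q))\big)_{q,\pm}$ has a uniformly Lipschitz inverse. By the convexity of the exponential and (7),

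$$\sum_qJ_p(q,\psi(q))\ge c\sum_{q,\pm}\operatorname{Var}_p(\ln\mu^\pm)\ge(c-C\xi^2)V(p).$$

The right-hand side of (25) is therefore at least $(c-C\xi)V(p)$, which proves (S) for small $\xi$.

*Part 2.* Evaluate $I_q$ and $H_q$ at $\theta_0$, and write $\Sigma=\Sigma(p)$ and $V=V(p)$. Let $|\delta-\psi_{\theta_0}(q)|\le C\epsilon$. Expanding the exponential gives $J_p(q,\delta)=\frac12\operatorname{tr}(I_q\Sigma)+O(\epsilon V)$. By (9),

$$p[a](q,\delta)=\tfrac12\operatorname{tr}(H_q\Sigma)+O(\epsilon V)+\sum_\pm b^\pm\big(\delta^\pm-p[\psi^\pm(q)]\big)^2,\qquad c\le b^\pm\le C.$$

At $\delta=\psi_p(q)$ the last sum is $O(V^2)$, by Lemma 3. The equality case of (25) now gives (14).

By (9), any minimiser of $p[a](q,\cdot)$ lies within $C\epsilon$ of $\psi_{\theta_0}(q)$. So we also obtain, for later use,

$$p[a](q,\delta)\ge\tfrac12\operatorname{tr}(H_q\Sigma)-C\epsilon V\qquad\text{for all }\delta\in D^2. \tag{26}$$

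*Part 3.* By (16) and Hölder's inequality, $\xi\,p[\mathcal R]\ge\ln\mathbb E^\circ e^{p[F_T]-\xi Y_T'}$. Under $\mathbb Q^\circ$, the process $Z_t=p[F_t]-\xi Y'_t-\xi v_p(Q_t)$ has bounded jumps and

$$\mathcal DZ=\xi\big(p[\gamma]-h_p(Q,\delta,v_p)\big)\ge\xi\big(p[\gamma]-\hat\gamma(p)\big).$$

The claim follows from (E). ∎

### A.5. Proof of Proposition 11

Fix $\theta$ and $s\in[0,\frac12]$. Until $\eta$ and $s$ are chosen, the constants do not depend on them. Define

$$\Phi_t=\eta^{-1}\ln p_0[e^{\eta F_t}],\qquad p^s_t=(1-s)p_t+s\,\mathbf e_\theta,$$

$$Z_t=(1-s)\Phi_t+sF_t(\theta)-\xi Y'_t-\xi v_{p^s_t}(Q_t).$$

Write $V=V(p_t)$ and $b=|m(p_t)-\theta|$. Then $V(p^s_t)\ge\frac12(V+sb^2)$.

Between events, $d\Phi_t/dt=p_t[dF_t/dt]$, and $v_{p^s_t}$ moves at speed $O(\eta V)$ by (R) and Lemma 1. For the same reasons, at an event of type $i$ the process $Z$ jumps by

$$p^s[\ln\Lambda^i]-\xi r^i-\xi\Delta_iv_{p^s}+O(\eta V),$$

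where all quantities are taken just before the event. Therefore, under $\mathbb Q^\circ$ and by (S),

$$\mathcal DZ\le\xi\big(p^s[\gamma]-h_{p^s}(Q,\delta,v_{p^s})\big)+C\eta V\le-\xi c_0V(p^s)+\xi G+C\eta V,$$

where $G=\hat\gamma(p^s)-h_{p^s}(Q,\delta,v_{p^s})$.

The quote is $\delta=\psi_{p_{\tau(t)}}(Q)$, and (R) gives

$$\mathsf d(p^s_t,p_{\tau(t)})\le C\eta V+s\sqrt{V+b^2}.$$

If $V(p^s)\le\epsilon_0$, the second case of (10) gives $G\le C\eta V+Cs^2(V+b^2)$. Otherwise, the first case gives $G\le C\eta V+Cs\le C\eta V+CsV(p^s)/\epsilon_0$. In both cases, $G\le C(\eta+s)V(p^s)$.

Hence $\mathcal DZ\le-c(V+sb^2)$ for all small $\eta$ and $s$. Lemma 3 and (R) also give $a_\theta(Q,\delta)\le C(V+b^2)$. Since $Z_0=0$, (E) yields

$$\mathbb E^\circ e^{Z_T+csA_T(\theta)}\le1. \tag{27}$$

Now fix $\eta$, and let $N_T$ be the total number of events. The function $F_T$ is $C(1+T+N_T)$-Lipschitz. Shrink $\Theta$ towards a maximiser of $F_T$ by the factor $(1+T+N_T)^{-1}$, and integrate over the resulting set. This gives

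$$\max_\Theta F_T\le\Phi_T+C\ln(2+T+N_T).$$

By Lemma 10, $K_T(\theta)\le Z_T+C\ln(2+T+N_T)$. If $s=0$, the same bound holds for $\max_\Theta K_T$.

The second expectation in (17) equals $\mathbb E^\circ e^{K_T(\theta)+c_1A_T(\theta)}$. Use (27) once with $s=0$, and once with a small $s>0$ and $c_1=cs$. For any fixed $C'$, this bounds both expectations on the event $\{N_T\le C'(1+T)\}$ by a power of $2+T$.

Both integrands are always at most $e^{C(1+T+N_T)}$, and $N_T$ is dominated by a Poisson variable of mean $4T$. So the complementary event contributes at most $\mathbb E^\circ e^{(C-C')(1+T)+(C+1)N_T}$, which is at most one for large $C'$. ∎

### A.6. Proof of Lemma 12

Let $T^q_t$ be the time spent at $q$, and let $N^{q,i}_t$ count the events of type $i$ occurring there. Then $|N^{q,i}_t-\mu^i_\theta(q)T^q_t|\le\mathcal E_t$. The numbers of crossings of an edge in the two directions differ by at most one, so

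$$|\mu^-_\theta(q-1)T^{q-1}_t-\mu^+_\theta(q)T^q_t|\le3\mathcal E_t.$$

By detailed balance, the ratios $T_t^q/\pi_\theta(q)$ differ from one another by $O(\mathcal E_t)$. Since $\sum_qT^q_t=t$, we get $T^q_t=t\pi_\theta(q)+O(\mathcal E_t)$.

Replacing $\delta_s$ by $\psi_\theta(Q_{s-})$ in the integrals costs at most $\int_0^t|\delta_s-\psi_\theta(Q_{s-})|\,(ds+dN_s)\le C\mathcal E_t$. This proves the first claim. Applying it to the integrands of (15) and their derivatives gives the bound on $K_t$.

Let $X$ be one of the martingales in $\mathcal M$. By (E), $e^{uX_t-Cu^2t}$ is a supermartingale for $|u|\le1$. Apply the maximal inequality on $[0,n]$ with $u=\pm c\ell/\sqrt{n+\ell^2}$ and $c$ small. Summing over the martingales and the integers $n\le T+1$ gives (19). ∎

### A.7. Proof of Theorem 7

The uniform bound follows from (16) and (17).

*A consequence of (S).* Use the equality case of (25) with $p=(1-s)\mathbf e_\theta+s\,\mathbf e_\vartheta$. Drop the non-positive term $-\xi(1-s)a_\theta$, divide by $s$ and let $s\to0$. Since

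$$J_p/s\to\sum_i\big(\mu^i_\vartheta-\mu^i_\theta-\mu_\theta^i\ln(\mu^i_\vartheta/\mu^i_\theta)\big),$$

condition (S) gives

$$k_\theta(\vartheta)-k_\theta(\theta)\le-\xi c_0|\vartheta-\theta|^2. \tag{28}$$

By (18), $M\succeq2\xi c_0\operatorname{Id}$ in the interior of $\Theta$, and hence everywhere.

*Localisation.* Fix an interior point $\theta$ and work under $\mathbb Q_\theta$, with $T$ large. Put $\ell=\ln T$ and $t_0=\ell^6$. Let $\zeta$ be the first time at which $A_t\ge\ell^2$ or $\mathcal M_t\ge\ell\sqrt{t+\ell^2}$. By (17) and (19), $\mathbb Q_\theta(\zeta\le T)\le T^Ce^{-c\ell^2}$. Hölder's inequality and (17) then give

$$\mathbb E\big[e^{\xi A_T};\,\zeta\le T\big]\le T^Ce^{-c\ell^2}\le1. \tag{29}$$

*The quotes before $\zeta$.* Let $t_0\le t\le T$ and $t<\zeta$. By (9) and the Cauchy–Schwarz inequality, $\mathcal E_t\le C\ell\sqrt t$. By Lemma 12, $y_t:=\nabla K_t(\theta)/t$ satisfies $|y_t|\le C\ell/\sqrt t$.

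By Lemma 10, the derivatives of $F_t-K_t$ are bounded. So (28) and Lemma 12 give

$$-Ct|u|^2-C\ell\sqrt t\,|u|\le F_t(\theta+u)-F_t(\theta)\le-\xi c_0t|u|^2+C\ell\sqrt t\,|u|.$$

Take $R=C'\ell/\sqrt t$ with $C'$ large. Bound the normalising constant of $p_t$ from below by the integral over $|u|\le1/t$. It follows that the density of $p_t$ on $\{|u|\ge R\}$ is at most $Ct^de^{-\eta\ell^2}\le T^{-2}$.

The ball $\{|u|\le R\}$ around $\theta$ lies in $\Theta$. On it, (18) and Lemma 12 give

$$\nabla K_t(\theta+u)=t(y_t-Mu)+O(\ell^2), \tag{30}$$

and the same holds for $\nabla F_t$. By the divergence theorem, the integral of $\nabla F_t$ over this ball with respect to $p_t$ is $O(T^{-2})$. Therefore

$$m(p_t)=\theta+M^{-1}y_t+O(\ell^2/t),\qquad V(p_t)=O(\ell^2/t).$$

Write $q=Q_{t-}$ and $y=y_{t-}$. By (R) and Lemma 3,

$$\delta^\pm_t=\psi^\pm_\theta(q)+\nabla\psi_\theta^\pm(q)^\top M^{-1}y+O(\ell^2/t).$$

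Inserting this into (9) gives

$$a_\theta=\tfrac12y^\top M^{-1}H_qM^{-1}y+O(\ell^3t^{-3/2}),\qquad\nabla_\theta a_\theta=-H_qM^{-1}y+O(\ell^2/t). \tag{31}$$

*A Lyapunov function.* Put $P=M^{-1}-I^{-1}$, so that $0\preceq P\preceq M^{-1}$. Let $Z_t=\xi A_t+\frac t2\,y_t^\top Py_t$. By (15),

$$d(ty_t)=\sum_i\nabla_\theta\ln\mu^i_\theta\,(dN^i_t-\mu^i_\theta\,dt)+\xi\nabla_\theta a_\theta\,dt.$$

At an event of type $i$, $Z$ jumps by $y^\top Pg+g^\top Pg/(2t)$, where $g=\nabla_\theta\ln\mu^i_\theta(q,\delta_t)$. Expand the exponential in $\mathcal DZ$ to second order. The terms $\mu^i_\theta\,y^\top Pg$ cancel exactly against the drift. Using (31), we find

$$\mathcal DZ=y^\top B_qy+\frac{\operatorname{tr}(PI_q)}{2t}+O(\ell^3t^{-3/2}),$$

$$B_q=\tfrac\xi2M^{-1}H_qM^{-1}-\tfrac12P-\xi PH_qM^{-1}+\tfrac12PI_qP.$$

Since $\xi H=I-M$, we have $\xi HM^{-1}=IP$ and $\xi M^{-1}HM^{-1}=PIP+P$. Hence

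$$\sum_q\pi_\theta(q)B_q=0,\qquad\sum_q\pi_\theta(q)\,\tfrac12\operatorname{tr}(PI_q)=\xi\Gamma.$$

We can therefore solve the Poisson equations $\mathcal L_\theta X(q)=-B_q$ and $\mathcal L_\theta\chi(q)=\xi\Gamma-\frac12\operatorname{tr}(PI_q)$. Put

$$\tilde Z_t=Z_t+y_t^\top X(Q_t)y_t+\chi(Q_t)/t.$$

The added term is $O(\ell^2/t)$, and the drift and jumps of $y$ are $O(1/t)$. Consequently, on $(t_0,T\wedge\zeta]$,

$$\mathcal D\tilde Z=\xi\Gamma/t+O(\ell^3t^{-3/2}).$$

The error has a bounded integral over $[t_0,\infty)$. By (E) and $P\succeq0$,

$$\mathbb E\big[e^{\xi A_T};\,\zeta>T\big]\le CT^{\xi\Gamma}\,\mathbb E\big[e^{Z_{t_0}};\,\zeta>t_0\big]. \tag{32}$$

*The initial segment.* On $\{\zeta>t_0\}$, integrate (30) from $u=0$ to $u=M^{-1}y_{t_0}$. This gives

$$\max_\Theta K_{t_0}-K_{t_0}(\theta)\ge\tfrac{t_0}2\,y_{t_0}^\top M^{-1}y_{t_0}-C\ge Z_{t_0}-\xi A_{t_0}-C.$$

Changing measure to $\mathbb Q^\circ$, we see that the last expectation in (32) is at most $C\,\mathbb E^\circ e^{\max K_{t_0}}$. By (17), this is at most $\ell^C$. Combining (29), (32) and (16) proves the theorem. All constants are uniform when $\theta$ stays away from $\partial\Theta$. ∎

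### A.8. Proof of Theorem 9

Put $\ell=\ln T$, $\epsilon=1/\ell$, $t_0=\ell^6$ and $n_t=t+t_0$. All matrices are evaluated at $\theta_0$. Let $B$ be the ball of radius $\epsilon$ around $\theta_0$. In this proof, $p_t$ is the probability measure on $B$ with density

$$e^{-\Psi_t(\theta)}\propto\exp\Big(K_t(\theta)-\tfrac{t_0}2(\theta-\theta_0)^\top M(\theta-\theta_0)\Big).$$

Set $\rho^i_t=p_{t-}[\mu^i(Q_{t-},\delta_t)]$, $\bar a_t=p_t[a(Q_t,\delta_t)]$ and $\bar A_t=\int_0^t\bar a_s\,ds$. The process $\ln p_0[e^{K_t}]$ has jumps $\ln\rho^i_t$ and drift $\xi\bar a_t-\sum_i(\rho^i_t-1)$. Hence

$$p_0\big[\mathbb E^\circ e^{K_T}\big]=\mathbb E^{\mathbb Q}e^{\xi\bar A_T},$$

where $\mathbb Q$ is obtained from $\mathbb Q^\circ$ by changing the rates to $\rho^i$. By (16), it suffices to show that $\bar A_T\ge\Gamma\ell-C\ln\ell$ with $\mathbb Q$-probability at least $\frac12$.

Use Lemma 12 at $\theta_0$. Let $\zeta$ be the first time at which $\bar A_t\ge\ell^2$ or $\mathcal M_t\ge\ell\sqrt{t+\ell^2}$. By (19), the second alternative occurs by time $T$ with probability $o(1)$. If the first occurs by time $T$, the desired bound holds. It remains to consider the event $\{\zeta>T\}$.

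*Log-concavity.* By (9), the integrand in $\mathcal E_t$ is at most $C(\sqrt{\bar a_s}+\epsilon)$. So, for $t<\zeta$,

$$\mathcal E_t\le C(\epsilon t+\ell\sqrt{n_t})\le C\epsilon n_t,\qquad\nabla^2\Psi_t=n_t\big(M+O(\epsilon)\big)\ \text{ on }B. \tag{33}$$

We use the Brascamp–Lieb inequality [2]: if a probability density $e^{-\Psi}$ on a convex set satisfies $\nabla^2\Psi\succeq b\operatorname{Id}$ with $b>0$, then $\operatorname{Var}f\le b^{-1}\mathbb E|\nabla f|^2$. Since $|\nabla_\theta a|^2\le Ca$ by (9), it gives

$$V(p_t)\le C/n_t,\qquad\operatorname{Var}_{p_t}(a)\le C\bar a_t/n_t.$$

*The mean stays away from the boundary.* The mean $m_t=m(p_t)$ starts at $\theta_0$ and satisfies

$$dm_t=\xi\operatorname{Cov}_{p_t}(\theta,a)\,dt+\sum_i\frac{\operatorname{Cov}_{p_{t-}}(\theta,\mu^i)}{\rho^i_t}\,(dN^i_t-\rho^i_t\,dt).$$

Up to time $\zeta$, the drift contributes at most $C\int\sqrt{\bar a_t}\,n_t^{-1}\,dt\le C\ell/\sqrt{t_0}=C\epsilon^2$. The stopped martingale part has variance at most $C/t_0=C\epsilon^6$. By Doob's inequality, with probability $1-o(1)$ we have $|m_t-\theta_0|\le\epsilon/2$ for all $t<\zeta\wedge T$. We work on this event.

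*A lower bound on the covariance.* Fix such a time $t$, omit it from the notation, and put $u=\theta-m$. Let $\chi$ be a smooth cutoff with values in $[0,1]$ and $|\nabla\chi|\le C/\epsilon$. Choose it to equal one on $\{|\theta-\theta_0|\le3\epsilon/4\}$ and to vanish near $\partial B$. Integration by parts gives

$$p[\chi\nabla\Psi]=p[\nabla\chi],\qquad p[\chi\nabla\Psi\,u^\top]=p[\chi]\operatorname{Id}+p[\nabla\chi\,u^\top].$$

Wherever $\chi\ne1$, we have $|u|\ge\epsilon/4$. Therefore

$$p[1-\chi]+|p[\nabla\chi\,u^\top]|\le\frac{C}{n\epsilon^2}\le C\epsilon^4,\qquad|p[\chi u]|=|p[(1-\chi)u]|\le\frac{C}{n\epsilon}.$$

By (33), $\nabla\Psi=\nabla\Psi(m)+nMu+O(\epsilon n|u|)$. The first integration by parts then gives $|\nabla\Psi(m)|\le C\sqrt n$. The second gives $nM\,p[\chi uu^\top]=\operatorname{Id}+O(\epsilon)$. Hence $\Sigma(p)\succeq(M^{-1}-C\epsilon\operatorname{Id})/n$, and (26) yields

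$$\bar a_t\ge\frac{\frac12\operatorname{tr}(H_{Q_t}M^{-1})-C\epsilon}{n_t}.$$

By Lemma 12 and (33), $G_t=\int_0^t\big(\frac12\operatorname{tr}(H_{Q_s}M^{-1})-\Gamma\big)ds$ satisfies $|G_t|\le C\epsilon n_t$. Integrating by parts in time gives $\int_0^Tn_t^{-1}\,dG_t=O(\epsilon\ell)=O(1)$. So on $\{\zeta>T\}$,

$$\bar A_T\ge\Gamma\ln(T/t_0)-C\ge\Gamma\ell-C\ln\ell.\qquad∎$$

### A.9. Proof of Theorem 13

*Bounds on $\dot z$.* The vector $\omega$ is even, so $z_{1-q}=-z_q$. We show that

$$0<\dot z_q<1\qquad\text{for }1\le q\le\bar q. \tag{34}$$

Put $R_q=e^{z_q}$ and $1/R_{\bar q+1}=0$. Equation (20) gives $R_q=\beta+\alpha q^2-1/R_{q+1}$ and $\beta=2/R_1$. Downward induction shows that $R_q$ increases in $q\ge1$. Also $\dot\beta=-\alpha\sum_qq^2\omega_q^2<0$, and

$$R_q\dot z_q=\dot\beta+\alpha q^2+\dot z_{q+1}/R_{q+1}.$$

If $q=\bar q$ or $\dot z_{q+1}\le1$, the right-hand side is less than

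$$\alpha q^2+1/R_{q+1}=R_q-2/R_1+2/R_{q+1}<R_q.$$

This proves the upper bound by downward induction. For the lower bound, multiply the recursion for $\dot z$ by $\omega_q^2$ and sum from $q$ to $\bar q$. This gives

$$\omega_{q-1}\omega_q\,\dot z_q=\tfrac\alpha2\operatorname{Cov}\big(Q^2,\mathbf 1_{\{|Q|\ge q\}}\big)>0,$$

where $Q$ has law $\omega^2$.

*Model F.* We have $\mu^\pm_\theta(q)=\nu\omega_{q\mp1}/\omega_q$ and $\pi_\theta=\omega^2$. So the bid at $q-1$ and the ask at $q$ enter $I$ and $H$ with the same weight $\pi_\theta\mu_\theta=\nu\omega_{q-1}\omega_q$.

For the bid, $\ln\mu_\theta(\delta)=\ln\nu-z-(\kappa+\xi)(\delta-\psi_\theta)$, and $\ln\nu=\ln\kappa-\ln\alpha+\ln\phi$. In the coordinates $(\ln\kappa,\ln\alpha)$, (21) gives

$$\kappa\nabla\psi=\Big(-\frac1{1+x}-z,\ \dot z\Big),\qquad g=\big(-(1+x)z,\ -1+x\dot z\big).$$

For the ask, $z$ and $\dot z$ change sign. Summing over both sides,

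$$\frac I{\mathcal N}=\begin{pmatrix}(1+x)^2\langle z^2\rangle&-x(1+x)\langle z\dot z\rangle\\-x(1+x)\langle z\dot z\rangle&1+x^2\langle\dot z^2\rangle\end{pmatrix},$$

$$\frac{\xi H}{\mathcal N}=x(1+x)\begin{pmatrix}(1+x)^{-2}+\langle z^2\rangle&-\langle z\dot z\rangle\\-\langle z\dot z\rangle&\langle\dot z^2\rangle\end{pmatrix}.$$

These give (22) and the formula for $\Gamma$.

*Model O.* Use the coordinate $\ln\kappa$ and put $y=\ln(1+x)/x$. With $\lambda$ fixed, $d\ln\alpha/d\ln\kappa=y$. So the fills contribute to $M$ the quadratic form (22) evaluated at $(1,y)$.

The misses of a quote with $u=\kappa\psi=y\pm z>0$ contribute to $I_q$ the amount

$$(1+x)\,\mu\,\frac{u^2}{e^u-1}\ge(1+x)\,\mu\,\Big(u-\frac{u^2}2\Big),$$

where $\mu$ is the unlucky fill rate of that quote. Dropping a positive multiple of $\langle z^2\rangle$ and using (34), we obtain

$$\frac M{\mathcal N}\ge(1+x)y-\frac x{1+x}-\frac{3x-1}2\,y^2.$$

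Put $s=x/(1+x)\in(0,1)$. Then $(1+x)y=f(s)$, where $f(s)=-\ln(1-s)/s>1$. This settles the case $x\le\frac13$.

If $x>\frac13$, the inequality $y^2\le1/(1+x)$ gives $M/\mathcal N\ge f(s)-3s+\frac12$. The function $f$ is convex, with $f(\frac34)>1.84$ and $2.8<f'(\frac34)<3$. So its tangent at $\frac34$ lies strictly above $3s-\frac12$ on $[0,1]$, and $M>0$. ∎

### A.10. Proof of Corollary 14

Since $\nu\sim\lambda/e$, we have $\alpha\sim4x^2/\varrho$. Put $h=\alpha^{1/4}$, so that $h\to0$ and $h\bar q\to\infty$.

Among unit vectors supported in $\Omega^Q$, the vector $\omega$ minimises the energy $\mathcal K+\alpha\sum_qq^2\omega_q^2$, where $\mathcal K=\sum_{q\in\mathbb Z}(\omega_q-\omega_{q-1})^2$. The corresponding continuous problem is to minimise $\int(u'^2+s^2u^2)\,ds$ subject to $\int u^2=1$. Its value is $1$. Its only non-negative minimiser is $u_0\propto e^{-s^2/2}$, which has $\int u_0'^2=\frac12$.

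Sampling smooth compactly supported test functions shows that the minimal energy is at most $(1+o(1))h^2$. Let $u_h$ be the piecewise linear function with $u_h(hq)=h^{-1/2}\omega_q$, so that $\int u_h'^2=\mathcal K/h^2$. The functions $u_h$ are bounded in $H^1$, and their $L^2$ mass is tight. By lower semicontinuity of both parts of the energy, $u_h\to u_0$ weakly in $H^1$ and locally uniformly, and $\mathcal K/h^2\to\frac12$.

Next,

$$(\omega_q-\omega_{q-1})^2=4\omega_{q-1}\omega_q\sinh^2(z_q/2)\ge\omega_{q-1}\omega_qz_q^2.$$

For each fixed $R$, the ratio of the two sides tends to one uniformly on $|hq|\le R$, because $z_q\to0$ there. So every limit point of $h^{-2}\sum_q\omega_{q-1}\omega_qz_q^2$ lies between $\int_{-R}^Ru_0'^2$ and $\frac12$. Also $\sum_q\omega_{q-1}\omega_q=1-\mathcal K/2\to1$. Letting $R\to\infty$ gives

$$\langle z^2\rangle\sim\tfrac12\sqrt\alpha\sim x/\sqrt\varrho.$$

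The claims follow from Theorem 13. ∎

### A.11. Proof of Theorem 6

In both models, the map $\theta\mapsto\psi_\theta$ is injective. Indeed, by (21) the quotes determine $\delta^*(\kappa)$, and hence $\kappa$ and $z_1$. By (34), $z_1$ determines $\alpha$, and hence $\lambda$.

*Part 1.* Suppose that $\mathcal R(T;\theta)=o(T)$ along a sequence $T\to\infty$. By (16) and Jensen's inequality, $\mathbb E^{\mathbb Q_\theta}A_T=o(T)$. By (9) and (19), $\sup_{t\le T}\mathcal E_t/T\to0$ in $\mathbb Q_\theta$-probability. Lemma 12 then shows that, in probability and uniformly in $t\in[T/2,T]$ and $\vartheta\in\Theta$,

$$\frac1t\ln L_t(\vartheta)\to l(\vartheta):=\sum_q\pi_\theta(q)\sum_i\big(\mu_\theta^i\ln\Lambda^i_\vartheta-\Lambda^i_\vartheta+1\big)(q,\psi_\theta(q)).$$

The function $l$ is strictly concave. In Model O, this is because the total rate is constant and $\ln(1-e^{-\kappa\delta})$ is strictly concave in $\kappa$. In Model F, it is because the rates are log-linear and at least two distinct depths are quoted.

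The unlucky and true rates of misses coincide. So by (8),

$$\nabla l(\theta)=-\frac\xi\kappa\sum_q\pi_\theta(q)\sum_\pm\mu^\pm_\theta(q)\,\nabla_\theta\ln\Lambda_\theta^\pm.$$

This vector is not zero, since $\nabla_\theta\ln\Lambda^\pm=-\delta^\pm<0$ in Model O, and its first coordinate is $1$ in Model F. Hence the unique maximiser $\theta^\dagger$ of $l$ on $\Theta$ differs from $\theta$.

The estimates $\hat\theta_t$ converge to $\theta^\dagger$ in probability, uniformly on $(T/2,T]$. By Lemma 12 again,

$$\frac2T\,(A_T-A_{T/2})\to\sum_q\pi_\theta(q)\,a_\theta(q,\psi_{\theta^\dagger}(q))>0$$

in probability. This contradicts $\mathbb E^{\mathbb Q_\theta}A_T=o(T)$.

*Part 2.* If the strategy does not use $W$, then $\mathbb E_\theta e^{-\xi Y_T}=\mathbb E_\theta e^{-\xi Y'_T}$. Also

$$\ln\frac{L_T(\theta)}{L_T(\theta')}=\xi\,\delta^*(\kappa)N_T-\frac\xi\kappa\int_0^T\sum_\pm\Lambda^\pm_{\theta'}\,dt.$$

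Change measure to $\mathbb P_{\theta'}$ and apply Jensen's inequality. Then subtract the bounded quantity $\mathbb E_{\theta'}v_\theta(Q_T)=\mathbb E_{\theta'}\int_0^T\sum_\pm\Lambda^\pm_{\theta'}\Delta_\pm v_\theta\,dt$. With $u^\pm=\delta^\pm_t-\psi^\pm_\theta(Q_t)$, we obtain

$$\mathcal R(T;\theta)\ge\mathbb E_{\theta'}\int_0^T\Big(\gamma(\theta)+\phi Q_t^2-\sum_\pm\Lambda^\pm_{\theta'}\big(u^\pm+\tfrac1\kappa\big)\Big)dt-C.$$

By (8), $\Lambda^\pm_{\theta'}=\mu^\pm_\theta(Q_t)e^{-\kappa u^\pm}$, and the integrand equals

$$\sum_\pm\frac{\mu^\pm_\theta(Q_t)}\kappa\Big(1-e^{-\kappa u^\pm}(1+\kappa u^\pm)\Big).$$

Since $u$ is bounded, this is at least $c|u|^2$. ∎
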